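# Sharp logarithmic bounds between ε-enlargements and ε-subdifferentials for convex-concave saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ε-subgradient of a closed convex-concave function belongs to the ε-enlargement of its saddle operator. This article determines how much is lost in the opposite direction. We first characterize the enlargement exactly by an inequality between function values. For Lipschitz functions on bounded sets, and for functions with Lipschitz gradient on bounded sets, it follows that a weak ε-solution has duality gap $\mathcal O(\varepsilon\log(1/\varepsilon))$. We find the exact bound in the first case and the exact leading constant in the second.

We then show that the logarithm is expensive to remove. Consider composite bilinear problems on bounded sets in unrestricted dimension, and let $K$ be the optimal order of complexity for duality gap ε. When $k$ lies between an absolute constant and $K$, the best gap that a deterministic method can guarantee with $k$ oracle calls from a weak ε-solution is $\varepsilon\log(K/k)+\mathcal O(\varepsilon)$. Finally, for smooth problems on bounded sets and constant stepsizes, the worst-case ergodic duality gap of the hybrid proximal extragradient framework has order $(\log k)/k$. The same order is exact for the players' regret at the ergodic iterate of Korpelevich's method in smooth monotone Nash equilibrium problems.

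**Keywords:** saddle-point problem, ε-enlargement, ε-subdifferential, weak solution, duality gap, hybrid proximal extragradient, Nash equilibrium, complexity.

**AMS subject classifications:** 90C60, 90C25, 90C47, 47H05, 47J20, 65K10.

## 1 Introduction

The saddle-points of a closed convex-concave function $\Psi$ on $Z=X\times Y$ are the zeros of the maximal monotone operator
$$T(x,y)=\partial[\Psi(\cdot,y)-\Psi(x,\cdot)](x,y).\tag{1}$$
At a point $z=(x,y)$, the inclusion $r\in T(z)$ has two standard relaxations:
$$r\in T^\varepsilon(z),\tag{2}$$
$$r\in S_\varepsilon(z):=\partial_\varepsilon[\Psi(\cdot,y)-\Psi(x,\cdot)](z).\tag{3}$$
The first uses the ε-enlargement of $T$ and underlies the hybrid proximal extragradient (HPE) framework [19]. For $r=0$ it says that $z$ is a weak, or Minty, ε-solution. The second says, for $r=0$, that the duality gap of $z$ is at most ε.

He and Monteiro [8, Lemma 3.2] show that (3) implies (2). They base their SP-HPE framework on the stronger inclusion (3) in order to obtain approximate saddle-points. They then apply it to the composite problem
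$$\min_{x\in X}\max_{y\in Y}\ \Psi(x,y)=f(x)+\langle Ax,y\rangle+g_1(x)-g_2(y).\tag{4}$$

This article asks *how much stronger (3) is than (2)*. Without further assumptions the difference is infinite. For the convex function $-\varepsilon\log x$, every $x>0$ is a weak ε-solution, although the function is unbounded below. If $\nabla\Psi$ is $L$-Lipschitz and $Z$ has diameter $D$, the standard conversion of weak into strong solutions bounds the duality gap only by $\varepsilon+2D\sqrt{L\varepsilon}$.

The true loss is a logarithm. Our main tool, Theorem 3.1, states that (2) holds at $z\in Z$ if and only if
$$\Psi(x',y_\alpha)-\Psi(x_\alpha,y')\ \ge\ (1-\alpha)\langle r,z'-z\rangle-\varepsilon\log\frac1\alpha\qquad\forall z'\in Z,\ \alpha\in(0,1],\tag{5}$$
where $z'=(x',y')$ and $(x_\alpha,y_\alpha):=(1-\alpha)z+\alpha z'$. No smoothness or boundedness is needed. Inclusion (3) is the same inequality at $\alpha=0$, with ε in place of $\varepsilon\log(1/\alpha)$. We obtain three groups of results from it.

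1. **Sharp conversions.** Suppose $\Psi$ is Lipschitz on a bounded set, and let $M\ge\varepsilon$ be the sum over the two variables of Lipschitz constant times radius. A weak ε-solution then has duality gap at most $\varepsilon(1+\log(M/\varepsilon))$, and equality can occur. If $\nabla\Psi$ is $L$-Lipschitz, the largest possible gap is asymptotic to $\varepsilon\log(LD^2/\varepsilon)$ as $LD^2/\varepsilon\to\infty$. It is half as large when the coupling is bilinear. The smooth bound has a version for unbounded sets.

2. **The cost of improving a weak solution.** For (4) on sets of radii $R_X$ and $R_Y$, the optimal order of complexity for gap ε is
$$K=\|A\|R_XR_Y/\varepsilon+R_X\sqrt{L_f/\varepsilon}.$$
In unrestricted dimension, and for $k$ between an absolute constant and $K$, the optimal deterministic gap after $k$ oracle calls from a weak ε-solution is $\varepsilon\log(K/k)+\mathcal O(\varepsilon)$. It is attained by one call to the accelerated scheme of [8], applied after *amplifying the bilinear coupling*.

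3. **Ergodic rates.** For smooth problems on bounded sets and constant stepsizes, the worst-case ergodic gap of the HPE framework has order $(\log k)/k$, compared with $1/k$ for SP-HPE. In smooth monotone Nash equilibrium problems, the order $(\log k)/k$ is already attained by Korpelevich's method and by the exact proximal point method.

Section 2 collects the background. Section 3 proves (5). Sections 4, 5 and 6 treat the three groups of results in turn.

### 1.1 Previous most related works

The enlargement $T^\varepsilon$ and the inclusion $\partial_\varepsilon f\subset(\partial f)^\varepsilon$ come from Burachik, Iusem and Svaiter [4]. Martínez-Legaz and Théra [10] describe $\partial_\varepsilon f$ through chains of exact subgradients. Bauschke, McLaren and Sendov [3] compare the corresponding Fitzpatrick and Fenchel–Young functions, and their examples include the negative logarithm. The Brøndsted–Rockafellar property of enlargements [5] produces a nearby exact pair with errors of order $\sqrt\varepsilon$. Bassily, Guzmán and Menart [2] point out that the weak gap need not dominate the duality gap.

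The square-root conversion mentioned above is due to Monteiro and Svaiter [11]. It is the best general conversion known to us, and it is the first step in the proof of Corollary 4.3. For a single differentiable convex function, a logarithmic estimate follows by integrating along a segment and may be folklore. We have not found in the literature the characterization (5), the sharp constants for saddle functions, or the complexity results below.

Ergodic $\mathcal O(1/k)$ bounds on the duality gap [14, 12, 8] use information at every iterate, and not only the weak gap of the average. The certificates of Nemirovski, Onn and Rothblum [15] extend this approach to games in which each cost is concave in the opponents' variables and the sum of the costs is convex. For general smooth monotone games, the square-root conversion gives $\mathcal O(1/\sqrt k)$ regret at the ergodic iterate. Anchored methods [7, 6] reach $\mathcal O(1/k)$ with different iterates.

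Our oracle lower bounds modify the chains and resisting oracles of Nemirovski [13] and Nesterov [16]; see also Ouyang and Xu [17].

## 2 Preliminaries

This section fixes the notation, describes the problem classes, and states the facts about HPE methods that we use.

### 2.1 Notation and basic definitions

All spaces are finite dimensional and Euclidean. We write $N_Z$ for the normal cone operator of $Z$ and $P_Z$ for the projection onto $Z$, and we set $\log_+t=\max\{0,\log t\}$. Throughout, $\varepsilon>0$. The inclusion $r\in T^\varepsilon(z)$ means that
$$\langle r-v,z-w\rangle\ge-\varepsilon\qquad\text{whenever } v\in T(w).$$

Define
$$\varphi_\varepsilon(t):=\min_{0<\alpha\le1}\Big\{\alpha t+\varepsilon\log\frac1\alpha\Big\}=\begin{cases}t,&t\le\varepsilon,\\ \varepsilon\,(1+\log(t/\varepsilon)),&t\ge\varepsilon.\end{cases}\tag{6}$$
This function is concave and increasing on $\mathbb R$, and its derivative is $(1/\varepsilon)$-Lipschitz. It satisfies $\varphi_\varepsilon(t)\le t$ and $t\varphi_\varepsilon'(t)\le\varepsilon$ for all $t$.

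### 2.2 Saddle-point problems

Let $X$ and $Y$ be nonempty convex sets. A function $\Psi:Z\to\mathbb R$ is *closed convex-concave* if, for each $(x,y)\in Z$, the functions $\Psi(\cdot,y)$ and $-\Psi(x,\cdot)$ are closed and convex when extended by $+\infty$ outside $X$ and $Y$. We assume this throughout. The operator $T$ in (1), taken to be empty outside $Z$, is then maximal monotone [18, Section 37].

For $z\in Z$, inclusion (3) reads
$$\Psi(x',y)-\Psi(x,y')\ge\langle r,z'-z\rangle-\varepsilon\qquad\forall z'\in Z.\tag{7}$$
Following [8], we call $z\in Z$ a *$(\rho,\varepsilon)$-saddle-point* if (7) holds for some $r$ with $\|r\|\le\rho$. We call it a *weak ε-solution* if $0\in T^\varepsilon(z)$. Its duality gap is
$$\operatorname{Gap}(z):=\sup_{z'\in Z}\{\Psi(x,y')-\Psi(x',y)\}.$$

We say that $\Psi$ is *bilinearly coupled* if $\Psi(x,y)=G_1(x)+\langle Ax,y\rangle-G_2(y)$ on $Z$ for some linear map $A$. Set $\kappa:=1$ in this case and $\kappa:=2$ otherwise.

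In problem (4), $g_1$ and $g_2$ are proper closed convex functions with domains $X$ and $Y$. The function $f$ is convex with $L_f$-Lipschitz gradient on a closed convex set containing $X$. An *oracle call* returns one of the following: the pair $(f(x),\nabla f(x))$, a product $Ax$ or $A^*y$, or a resolvent of $\partial g_1$ or $\partial g_2$.

Some results use the following smoothness condition.

**S)** $Z$ is closed, $\Psi$ is the restriction to $Z$ of a differentiable function, and $F:=(\nabla_x\Psi,-\nabla_y\Psi)$ satisfies $\langle F(z)-F(z'),z-z'\rangle\le L\|z-z'\|^2$ on $Z$ for some $L>0$.

Under S we have $T=F+N_Z$. The condition holds if $\nabla\Psi$ is $L$-Lipschitz. If $g_1$ and $g_2$ in (4) are indicator functions, it holds for every positive $L\ge L_f$, whatever $A$ is.

### 2.3 HPE framework and the accelerated scheme

Given a maximal monotone operator $T$, a point $z_0$ and $\sigma\in[0,1)$, the HPE framework chooses $\lambda_i>0$ and $(\tilde z_i,r_i,\varepsilon_i)$, with $\varepsilon_i\ge0$, such that
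$$r_i\in T^{\varepsilon_i}(\tilde z_i),\qquad\|\lambda_ir_i+\tilde z_i-z_{i-1}\|^2+2\lambda_i\varepsilon_i\le\sigma^2\|\tilde z_i-z_{i-1}\|^2.\tag{8}$$
It then sets $z_i=z_{i-1}-\lambda_ir_i$. The SP-HPE framework requires $r_i\in S_{\varepsilon_i}(\tilde z_i)$ instead. Write
$$\Lambda_k=\sum_{i\le k}\lambda_i,\qquad \tilde z_k^a=\Lambda_k^{-1}\sum_{i\le k}\lambda_i\tilde z_i.$$

Expanding the squares and using (8) gives, for every $w$,
$$2\lambda_i\big(\langle r_i,\tilde z_i-w\rangle+\varepsilon_i\big)\le\|z_{i-1}-w\|^2-\|z_i-w\|^2.\tag{9}$$

**Proposition 2.1.** *The following statements hold.*

*(a) If $z_0$ and the domain of $T$ lie in a set of diameter $D$, then $0\in T^\varepsilon(\tilde z_k^a)$ for $\varepsilon=D^2/(2\Lambda_k)$.*

*(b) Suppose $T^{-1}(0)\neq\emptyset$, let $d_0$ be the distance from $z_0$ to this set, and let $c_\sigma=1+\sigma/\sqrt{1-\sigma^2}$. For $\varepsilon=2c_\sigma d_0^2/\Lambda_k$, there is $r\in T^\varepsilon(\tilde z_k^a)$ with $\|r\|\le2d_0/\Lambda_k$.*

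*Proof.* If $v\in T(w)$, then $\langle v,\tilde z_i-w\rangle\le\langle r_i,\tilde z_i-w\rangle+\varepsilon_i$. Summing (9) proves (a). Statement (b) is from [11]; see [8, Theorem 2.4(b)]. ∎

**Proposition 2.2.** *Consider (4) with $0\in Z$. Algorithm 2 of [8], started at the origin with $\sigma=1/2$, makes $\mathcal O(1+\sqrt{L_f}+\|A\|)$ oracle calls and returns $(\tilde x,\tilde y)\in Z$ such that*
$$\Psi(\tilde x,y)-\Psi(x,\tilde y)\le\tfrac12\|(x,y)\|^2\qquad\forall(x,y)\in Z.$$

*Proof.* By [8, Proposition 4.5], within this number of calls the algorithm finds a triple satisfying (8) with $\lambda_1=1$, $z_0=0$ and $r_1\in S_{\varepsilon_1}(\tilde z_1)$. Combine (7) and (9). ∎

## 3 A function-value description of the enlargement

This section proves (5) and gives a consequence that needs no regularity. Nonsmooth functions are handled by the Moreau–Yosida regularization of saddle functions (compare [1]). The version that we need is stated next and proved in the Appendix.

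**Lemma 3.0.** *For each $\lambda>0$ there is a continuously differentiable function $\Psi_\lambda$ on the whole space such that*
$$F_\lambda(w):=(\nabla_x\Psi_\lambda,-\nabla_y\Psi_\lambda)(w)=\frac{w-\bar w}{\lambda},\qquad\bar w:=(I+\lambda T)^{-1}(w).$$
*Moreover, $\Psi_\lambda\to\Psi$ pointwise on $Z$ as $\lambda\downarrow0$.*

**Theorem 3.1.** *Let $\Psi$ be closed convex-concave and let $z\in Z$. Then $r\in T^\varepsilon(z)$ if and only if (5) holds.*

*Proof.* Write $r=(r^x,r^y)$. Adding the linear function $(u,v)\mapsto-\langle r^x,u\rangle+\langle r^y,v\rangle$ to $\Psi$ replaces $T$ by $T-r$. It also subtracts $(1-\alpha)\langle r,z'-z\rangle$ from the left side of (5). We may therefore assume that $r=0$.

Suppose $0\in T^\varepsilon(z)$. Since $F_\lambda(w)\in T(\bar w)$, every $w$ satisfies
$$\langle F_\lambda(w),w-z\rangle=\langle F_\lambda(w),\bar w-z\rangle+\lambda\|F_\lambda(w)\|^2\ge-\varepsilon.$$
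Fix $z'\in Z$ and $\alpha\in(0,1]$, and consider the hyperbolic arc
$$c(t)=\Big(x+t(x'-x),\ y+\frac\alpha t\,(y'-y)\Big),\qquad\alpha\le t\le1.$$
It joins $(x_\alpha,y')$ to $(x',y_\alpha)$. Its velocity satisfies $t\dot c(t)=(c^x(t)-x,\,-(c^y(t)-y))$. The minus sign matches the one in $F_\lambda$, so
$$t\,\frac{d}{dt}\Psi_\lambda(c(t))=\langle F_\lambda(c(t)),c(t)-z\rangle\ge-\varepsilon.$$
Dividing by $t$ and integrating gives
$$\Psi_\lambda(x',y_\alpha)-\Psi_\lambda(x_\alpha,y')\ge-\varepsilon\log(1/\alpha).$$
Both endpoints lie in $Z$, so (5) follows as $\lambda\downarrow0$.

Conversely, assume (5) and let $v\in T(z')$. The subgradient inequality at $z'$ gives
$$(1-\alpha)\langle v,z-z'\rangle\le\Psi(x_\alpha,y')-\Psi(x',y_\alpha)\le\varepsilon\log(1/\alpha).$$
Divide by $1-\alpha$ and let $\alpha\uparrow1$ to obtain $\langle v,z-z'\rangle\le\varepsilon$. ∎

The gap of a weak solution cannot be bounded in terms of ε and the diameter alone. Indeed, take $-\varepsilon\log(x+\tau)$ on $[0,1]$ with $\tau>0$. The origin is a weak ε-solution, and its gap is $\varepsilon\log(1+1/\tau)$, which is unbounded as $\tau\downarrow0$. However, a point with small gap always lies nearby.

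**Corollary 3.2.** *Let $Z$ be bounded, let $z$ be a weak ε-solution, and let $\alpha\in(0,1]$. There is a point $z^+\in Z$ such that*
$$z^+\in(1-\alpha)z+\alpha\operatorname{cl}Z,\qquad\operatorname{Gap}(z^+)\le\varepsilon\log(1/\alpha).$$

*Proof.* Put
$$X_1=X\cap\big((1-\alpha)x+\alpha\operatorname{cl}X\big),\qquad Y_1=Y\cap\big((1-\alpha)y+\alpha\operatorname{cl}Y\big).$$
The restrictions of $\Psi$ to $X_1\times Y$ and to $X\times Y_1$ are closed convex-concave. A maximal monotone operator with bounded domain is onto. Hence these restrictions have saddle-points $(x^+,y')$ and $(x',y^+)$, respectively.

Form $(x_\alpha,y_\alpha)$ from $z'=(x',y')$. Since $x_\alpha\in X_1$ and $y_\alpha\in Y_1$,
$$\operatorname{Gap}(x^+,y^+)=\Psi(x^+,y')-\Psi(x',y^+)\le\Psi(x_\alpha,y')-\Psi(x',y_\alpha)\le\varepsilon\log(1/\alpha).\qquad∎$$

Letting $\tau\downarrow0$ in the preceding example shows that this bound is best possible for every α.

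## 4 From enlargements to ε-subdifferentials

This section bounds the error at the given point itself. It treats Lipschitz functions first and smooth functions afterwards.

### 4.1 Lipschitz functions

**Theorem 4.1.** *Let $z$ be a weak ε-solution, and suppose that $X$ and $Y$ lie in the balls of radii $R_X$ and $R_Y$ about $x$ and $y$. Suppose that $\Psi$ is $M_X$-Lipschitz in its first variable and $M_Y$-Lipschitz in its second. With $M=M_XR_X+M_YR_Y$,*
$$\operatorname{Gap}(z)\le\varphi_\varepsilon(M).$$
*For all $M,\varepsilon>0$ there is an instance in which equality holds.*

*Proof.* For $z'\in Z$ and $\alpha\in(0,1]$, Theorem 3.1 gives
$$\Psi(x,y')-\Psi(x',y)\le\Psi(x_\alpha,y')-\Psi(x',y_\alpha)+\alpha M\le\varepsilon\log(1/\alpha)+\alpha M.$$
Minimize over α and use (6).

For equality, let $Y$ be a point, let $X=[0,1]$, and let $\Psi(x)=-\varphi_\varepsilon(Mx)$. The origin is a weak ε-solution because $t\varphi'_\varepsilon(t)\le\varepsilon$. Its gap is $\varphi_\varepsilon(M)$. ∎

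By (6), the bound is concave in ε. It therefore also converts a bound on the expected weak gap of a random point into a bound on its expected duality gap.

### 4.2 Smooth functions

The next result holds for every closed convex-concave function. It shows that a small admixture of an approximate subgradient turns (2) into (3).

**Proposition 4.2.** *For $z\in Z$, $\delta\ge0$ and $\theta\in(0,1]$,*
$$(1-\theta)\,T^\varepsilon(z)+\theta\,S_\delta(z)\ \subset\ S_{\delta+\kappa\varepsilon\log(1/\theta)}(z).$$

*Proof.* Let $r\in T^\varepsilon(z)$, $s\in S_\delta(z)$ and $z'\in Z$. We claim that
$$[\Psi(x',y)-\Psi(x_\theta,y)]+[\Psi(x,y_\theta)-\Psi(x,y')]\ge(1-\theta)\langle r,z'-z\rangle-\kappa\varepsilon\log\frac1\theta.\tag{10}$$
For $\kappa=2$, apply (5) with $\alpha=\theta$ to the points $(x',y)$ and $(x,y')$, and add the two inequalities. If $\Psi$ is bilinearly coupled, expanding the bilinear terms shows that the left side of (10) equals $\Psi(x',y_\theta)-\Psi(x_\theta,y')$. One application of (5) then suffices.

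By (7) we also have
$$\Psi(x_\theta,y)-\Psi(x,y_\theta)\ge\theta\langle s,z'-z\rangle-\delta.$$
Adding this to (10) proves the result. ∎

**Corollary 4.3.** *Assume S, and let $z\in Z$ and $r\in T^\varepsilon(z)$. For every $\eta>0$, the point $z$ is a $(\|r\|+\eta,\varepsilon')$-saddle-point, where*
$$\varepsilon'=\varepsilon\Big(1+\frac\kappa2\log_+\frac{4L\varepsilon}{\eta^2}\Big).$$
*If $r=0$ and $Z$ has diameter at most $D$, then*
$$\operatorname{Gap}(z)\le\varepsilon\Big(2+\frac\kappa2\log_+\frac{4LD^2}{\varepsilon}\Big).\tag{11}$$

*Proof.* Define
$$z^+=P_Z\Big(z-\frac{F(z)-r}{2L}\Big),\qquad e=z-z^+,\qquad n=2Le-F(z)+r.$$
Then $n\in N_Z(z^+)$, so $\delta:=-\langle n,e\rangle\ge0$. Condition S and the inclusion $F(z^+)\in T(z^+)$ give
$$\delta=\langle F(z)-r,e\rangle-2L\|e\|^2\le\langle F(z^+)-r,e\rangle-L\|e\|^2\le\varepsilon-L\|e\|^2.$$
For every $z'\in Z$ we have $\langle n,z'-z\rangle\le\delta$. Consequently,
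$$s:=F(z)+n\in S_\delta(z),\qquad\delta\le\varepsilon,\qquad\|s-r\|=2L\|e\|\le2\sqrt{L\varepsilon}.$$
Apply Proposition 4.2 with $\theta=\min\{1,\eta/(2\sqrt{L\varepsilon})\}$ to obtain the first assertion. For (11), take $\eta=\varepsilon/D$ and use (7). ∎

The next result shows that both values of κ are optimal. Thus nonlinear coupling doubles the worst-case loss.

**Theorem 4.4.** *Consider functions with $L$-Lipschitz gradient on closed sets $Z$ of diameter at most $D$. As $LD^2/\varepsilon\to\infty$, the supremum of the gaps of their weak ε-solutions is*
$$(1+o(1))\,\varepsilon\log(LD^2/\varepsilon).$$
*Over bilinearly coupled functions, it is $(\frac12+o(1))\,\varepsilon\log(LD^2/\varepsilon)$.*

*Proof.* The upper bounds follow from (11). For the bilinearly coupled lower bound, take $-\varepsilon\log(1+x\sqrt{L/\varepsilon})$ on $[0,D]$, with $Y$ a point and $z=0$.

For the general lower bound, rescaling allows us to assume that $L=4$ and $D=\sqrt2$, with $\varepsilon\to0$. Set
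$$\zeta=\frac1{\log(1/\varepsilon)},\qquad\delta=\frac{\varepsilon}{1+\zeta/8},\qquad\tau=\sqrt{\delta/\zeta},\qquad a(t)=\delta\log(1+t/\tau).$$
On $[0,1]^2$ define
$$\Psi(x,y)=(x-y)\min\{x,y\}-a(x)+a(y).$$
The first term equals $x^2-xy$ for $x\le y$ and $xy-y^2$ for $y\le x$. The two gradients agree on the diagonal. This term is therefore convex-concave, and its gradient is $(1+\sqrt2)$-Lipschitz. Since $a$ is concave and $|a''|\le\zeta\le1$, the function $\Psi$ is convex-concave with $4$-Lipschitz gradient.

Let $w=(x,y)$ and $m=\min\{x,y\}$. We have $ta'(t)\le\min\{\delta,\delta t/\tau\}$, so
$$-\langle F(w),w\rangle=xa'(x)+ya'(y)-2m^2\le\delta+\frac{\delta m}{\tau}-2m^2\le\delta+\frac{\delta^2}{8\tau^2}=\varepsilon.$$
Normal vectors at $w$ contribute nonpositive terms to the left side. Hence the origin is a weak ε-solution. Its gap is at least
$$\Psi(0,1)-\Psi(1,0)=2a(1)\ge\delta\log(\zeta/\delta)=(1-o(1))\,\varepsilon\log(1/\varepsilon).\qquad∎$$

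## 5 Improving a weak solution of problem (4)

This section determines how quickly the gap of a weak solution can be reduced. The functions $g_1$ and $g_2$ need not be Lipschitz.

Fix $\varepsilon,R_X,R_Y>0$ and $L_f,L_A\ge0$. Let $\mathcal P$ be the class of instances of (4), in any finite dimension, that satisfy the following conditions:

- $\nabla f$ is $L_f$-Lipschitz and $\|A\|\le L_A$;
- a weak ε-solution $z_0=(x_0,y_0)$ is given;
- $X$ and $Y$ lie in the balls of radii $R_X$ and $R_Y$ about $x_0$ and $y_0$.

Define
$$K_A=\frac{L_AR_XR_Y}{\varepsilon},\qquad K_f=R_X\sqrt{\frac{L_f}{\varepsilon}},\qquad K=K_A+K_f.$$
The quantity $K$ corresponds to the complexity bound (76) of [8]. Let $G(k)$ be the infimum of the worst-case gap on $\mathcal P$ over deterministic methods that know these parameters, make at most $k$ oracle calls, and return a point of $Z$.

**Theorem 5.1.** *There are absolute constants $k_0$ and $C$ such that, whenever $k_0\le k\le K$,*
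$$\Big|\,G(k)-\varepsilon\log\frac Kk\,\Big|\le C\varepsilon.$$

The theorem follows from Propositions 5.2 and 5.3 below.

### 5.1 A method with amplified coupling

The method strengthens the interaction between the two variables around $z_0$ and then solves one proximal subproblem.

**[Algorithm 1] Improvement of a weak solution:**

0. Let an instance in $\mathcal P$ and $\beta\in(0,1]$ be given.
1. Define
$$\Psi^\beta(x,y)=\Psi(x,y)+(\beta^{-1}-1)\langle A(x-x_0),y-y_0\rangle,$$
$$\Phi(u,v)=\varepsilon^{-1}\Psi^\beta(x_0+\beta R_Xu,\ y_0+\beta R_Yv).$$
2. Apply the scheme of Proposition 2.2 to $\Phi$, obtaining $(\tilde u,\tilde v)$.
3. Output $(\tilde x,\tilde y)=(x_0+\beta R_X\tilde u,\ y_0+\beta R_Y\tilde v)$.

**end**

**Proposition 5.2.** *Algorithm 1 makes $\mathcal O(1+\beta K)$ oracle calls, and its output satisfies*
$$\operatorname{Gap}(\tilde x,\tilde y)\le\varepsilon\,(1+\log(1/\beta)).$$

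*Proof.* Translate $z_0$ to the origin. After computing $Ax_0$ and $A^*y_0$, we can absorb the resulting linear terms into $g_1$ and $g_2$. We may thus write
$$\Psi(x,y)=G_1(x)+\langle Ax,y\rangle-G_2(y),\qquad\Psi^\beta(x,y)=G_1(x)+\beta^{-1}\langle Ax,y\rangle-G_2(y).$$
The function $\Phi$ has the form (4). Its smooth term has a $\beta^2K_f^2$-Lipschitz gradient, and its linear operator has norm at most $\beta K_A$. Each of its oracle calls costs one call for the original problem. Proposition 2.2 now gives the stated count.

Fix $(x,y)\in Z$. The point $(u,v)=(x/R_X,y/R_Y)$ lies in the domain of $\Phi$, because $(\beta x,\beta y)\in Z$. Its squared norm is at most $2$, so Proposition 2.2 yields
$$\Psi^\beta(\tilde x,\beta y)-\Psi^\beta(\beta x,\tilde y)\le\varepsilon.$$
Theorem 3.1 yields
$$\Psi(\beta x,y)-\Psi(x,\beta y)\le\varepsilon\log(1/\beta).$$
The two left sides are
$$G_1(\tilde x)+\langle A\tilde x,y\rangle-G_2(\beta y)-G_1(\beta x)-\langle Ax,\tilde y\rangle+G_2(\tilde y)$$
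and
$$G_1(\beta x)-G_2(y)-G_1(x)+G_2(\beta y).$$
Their sum is $\Psi(\tilde x,y)-\Psi(x,\tilde y)$. Taking the supremum over $(x,y)\in Z$ completes the proof. ∎

### 5.2 A matching lower bound

**Proposition 5.3.** *For every $k\ge1$,*
$$G(k)\ge\varepsilon\log\frac{K}{6(k+2)}.$$
*The bound holds in dimension $2k+3$ for each variable, even if $g_1$ and $g_2$ are given explicitly to the method.*

*Proof.* Let $X$ and $Y$ be the balls of radii $R_X$ and $R_Y$ about $z_0=0$, and let $g_1$ be the indicator function of $X$. One of $K_A$ and $K_f$ is at least $K/2$. We give a construction for each case.

*The term $K_A$.* Let $f=0$ and $N=k+1$. Fix a unit vector $v_1$ and put
$$b=\frac{L_AR_X}{2\sqrt N}\,v_1,\qquad g_2(y)=-\varphi_\varepsilon(\langle b,y\rangle)\quad(y\in Y).$$
For orthonormal families $u_1,\dots,u_N$ and $v_1,\dots,v_N$, with $v_{N+1}:=0$, define
$$A=\frac{L_A}2\sum_{j=1}^N(v_j-v_{j+1})u_j^\top.$$
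Then $\|A\|\le L_A$. The bilinear terms cancel in the definition of a weak solution, and $t\varphi'_\varepsilon(t)\le\varepsilon$. Hence the origin is a weak ε-solution.

We choose the vectors while the method runs. We may allow its $t$-th call to request both $A\xi_t$ and $A^*\eta_t$. At that call, choose

- $u_t$ orthogonal to $u_1,\dots,u_{t-1},\xi_1,\dots,\xi_t$;
- $v_{t+1}$ orthogonal to $v_1,\dots,v_t,\eta_1,\dots,\eta_t$.

All vectors chosen later are orthogonal to the present queries. The two answers therefore depend only on vectors already chosen. When the method returns $(\tilde x,\tilde y)$, choose $u_N$ orthogonal to $u_1,\dots,u_k$, to every $\xi_t$, and to $\tilde x$.

The point $\hat y=R_YN^{-1/2}\sum_jv_j$ is orthogonal to $A\tilde x$. Thus
$$\Psi(\tilde x,\hat y)=\varphi_\varepsilon\Big(\frac{\varepsilon K_A}{2N}\Big).$$
The point $\hat x=-R_XN^{-1/2}\sum_ju_j$ satisfies $A\hat x=-b$. Thus
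$$\Psi(\hat x,\tilde y)=\varphi_\varepsilon(\langle b,\tilde y\rangle)-\langle b,\tilde y\rangle\le0.$$
It follows that
$$\operatorname{Gap}(\tilde x,\tilde y)\ge\varphi_\varepsilon\Big(\frac{\varepsilon K_A}{2N}\Big)\ge\varepsilon\log\frac{K_A}{2(k+1)}.$$

*The term $K_f$.* Let $A=0$, let $g_2$ be the indicator function of $Y$, and let $N=k+2$. With $c=\sqrt{L_f\varepsilon/2}$ and orthonormal $u_1,\dots,u_N$, define
$$f(x)=\frac{L_f}{16}\sum_{j=1}^{N-1}\langle u_j-u_{j+1},x\rangle^2-\varphi_\varepsilon(c\langle u_1,x\rangle).$$
Both terms are convex with $(L_f/2)$-Lipschitz gradients. Moreover, $\langle\nabla f(x),x\rangle\ge-\varepsilon$, so the origin is a weak ε-solution.

Fix $u_1$ in advance. At the $t$-th query $\xi_t$, choose $u_{t+1}$ orthogonal to $u_1,\dots,u_t,\xi_1,\dots,\xi_t$. The value and the gradient at $\xi_t$ then depend only on $u_1,\dots,u_{t+1}$. At the end, choose $u_N$ orthogonal to the preceding $u_j$, to every query, and to the output $\tilde x$.

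Put $s=\langle u_1,\tilde x\rangle$ and $s_0=\sqrt{8N\varepsilon/L_f}$. Since $\langle u_N,\tilde x\rangle=0$, the Cauchy–Schwarz inequality gives
$$f(\tilde x)\ge\frac{L_fs^2}{16N}-\varphi_\varepsilon(cs)\ge-\varphi_\varepsilon(cs_0).$$
The last inequality is clear for $s\le s_0$. For $s\ge s_0$, the middle expression is nondecreasing in $s$, because its derivative is at least $L_fs/(8N)-\varepsilon/s\ge0$.

At the feasible point $R_XN^{-1/2}\sum_ju_j$, the value of $f$ is $-\varphi_\varepsilon(cR_X/\sqrt N)$. Also $cs_0=2\varepsilon\sqrt N\ge\varepsilon$. If $R_X/\sqrt N\ge s_0$, then (6) gives
$$\operatorname{Gap}(\tilde x,\tilde y)\ge\varepsilon\log\frac{R_X}{s_0\sqrt N}=\varepsilon\log\frac{K_f}{\sqrt8\,(k+2)}.$$
Otherwise the right side is negative and the inequality is trivial. Since $2\sqrt8<6$, the two constructions prove the result. ∎

*Proof of Theorem 5.1.* Let $c_0\ge1$ be an absolute constant such that Algorithm 1 makes at most $c_0(1+\beta K)$ calls. For $2c_0\le k\le K$, take $\beta=k/(2c_0K)$. Propositions 5.2 and 5.3 give
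$$\varepsilon\log\frac Kk-\varepsilon\log12\ \le\ G(k)\ \le\ \varepsilon\log\frac Kk+\varepsilon(1+\log(2c_0)).\qquad∎$$

In particular, guaranteeing gap $t\varepsilon$ from a weak ε-solution requires at least $e^{-t}K/6-2$ calls. For fixed $t$ and large $K$, this has the same order as solving the problem from the beginning.

## 6 Ergodic complexity of the HPE framework

This section applies Corollary 4.3 to ergodic iterates and shows that the resulting logarithm is necessary.

When $T=F+N_Z$, the inclusion $r\in T^\varepsilon(z)$ forces $z\in Z$. Otherwise, the normal vectors $t(z-P_Zz)$ at $P_Zz$ violate the defining inequality as $t\to\infty$. Hence all the ergodic iterates below are feasible.

### 6.1 Saddle-point problems

**Theorem 6.1.** *Assume S, and apply any instance of the HPE framework to (1).*

*(a) If $Z$ has diameter $D$ and $z_0\in Z$, then*
$$\operatorname{Gap}(\tilde z_k^a)\le\frac{D^2}{2\Lambda_k}\Big(2+\frac\kappa2\log_+(8L\Lambda_k)\Big).$$

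*(b) If a saddle-point exists and $d_0>0$, then $\tilde z_k^a$ is a $(\rho,\varepsilon)$-saddle-point for*
$$\rho=\frac{3d_0}{\Lambda_k},\qquad\varepsilon=\frac{2c_\sigma d_0^2}{\Lambda_k}\Big(1+\frac\kappa2\log_+(8c_\sigma L\Lambda_k)\Big).$$

*Proof.* For (a), combine Proposition 2.1(a) with (11). For (b), combine Proposition 2.1(b) with Corollary 4.3, taking $\eta=d_0/\Lambda_k$. ∎

For SP-HPE with constant stepsize, the corresponding bounds have no logarithm [8, Theorem 3.4]. The next result shows that this difference is real, already for problem (4).

**Proposition 6.2.** *Let $\sigma\in(0,1)$ and $k\ge1$. There is an instance of (4) with $D=3$ and $L_f,\|A\|\le1$, in which $g_1$ and $g_2$ are indicator functions, and there is an HPE run with $z_0\in Z$ and $\lambda_i=1$, such that*
$$\operatorname{Gap}(\tilde z_k^a)\ge\frac{\sigma^2\log k}{12k}.$$

*Proof.* Let $\omega=k^{-1/2}$ and $\delta=\sigma^2/(6k)$. For $x=(p,s)\in[-1,1]\times[0,1]$ and $y\in[-1,1]$, set
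$$\Psi(x,y)=\omega py+h(s),\qquad h(s)=-\delta\log(1+s/\sqrt\delta).$$
Starting at $(p_0,y_0)=(1,0)$, let $(p_i,y_i)$ be the exact unconstrained proximal iterates for $\omega py$ with stepsize one. They satisfy $p_i^2+y_i^2=(1+1/k)^{-i}$, which lies in $[1/e,1]$ for $i\le k$.

Take $z_0=(1,0,0)$ and
$$\tilde z_i=z_i=(p_i,0,y_i),\qquad r_i=(\omega y_i,0,-\omega p_i),\qquad\varepsilon_i=\delta.$$
Since $sh'(s)\ge-\delta$, we have $r_i\in T^\delta(\tilde z_i)$. Furthermore, $r_i+\tilde z_i-z_{i-1}=0$ and
$$\sigma^2\|\tilde z_i-z_{i-1}\|^2\ge\frac{\sigma^2}{ek}\ge2\delta.$$
Thus (8) holds for $i\le k$.

The $s$-coordinate of $\tilde z_k^a$ is zero, and the bilinear part contributes a nonnegative amount to the gap. The gap is therefore at least
$$h(0)-h(1)\ge\frac\delta2\log\frac1\delta\ge\frac{\sigma^2\log k}{12k}.\qquad∎$$

### 6.2 Monotone Nash equilibrium problems

Let $Z=Z^1\times\dots\times Z^m$ be a product of compact convex sets, with diameter $D$. Player $j$ minimizes a cost $\Psi_j$ that is convex and differentiable in that player's own variable $z^j$. Assume that $F=(\nabla_{z^j}\Psi_j)_{j\le m}$ is monotone and $L$-Lipschitz on $Z$, and put $T=F+N_Z$. The *regret* of player $j$ is
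$$\operatorname{Reg}_j(z)=\Psi_j(z)-\min_{u\in Z^j}\Psi_j(u,z^{-j}).$$

Korpelevich's method [9] is the iteration
$$\tilde z_i=P_Z(z_{i-1}-\lambda F(z_{i-1})),\qquad z_i=P_Z(z_{i-1}-\lambda F(\tilde z_i)).$$
For $\lambda L<1$ it is an instance of the HPE framework [11].

**Theorem 6.3.** *The following statements hold.*

*(a) Every HPE run with $z_0\in Z$ satisfies, for each player $j$,*
$$\operatorname{Reg}_j(\tilde z_k^a)\le\frac{D^2}{2\Lambda_k}\Big(2+\frac12\log_+(8L\Lambda_k)\Big).$$

*(b) There is an absolute constant $c>0$ with the following property. For $0<\lambda<1$ and $\lambda k\ge108$, there are a two-player problem with $Z=[0,1]^3$ and $L=1$, and a point $z_0\in Z$, for which both Korpelevich's method and the exact proximal point method, with stepsize λ, satisfy*
$$\operatorname{Reg}_1(\tilde z_k^a)\ge c\,\frac{\log(\lambda k)}{\lambda k}.$$

*Proof.* (a) Let $z=\tilde z_k^a$ and $\varepsilon=D^2/(2\Lambda_k)$. By Proposition 2.1(a), $0\in T^\varepsilon(z)$. Test this inclusion at points that differ from $z$ only in the $j$-th block. It follows that $z^j$ is a weak ε-solution for minimizing $\Psi_j(\cdot,z^{-j})$ over $Z^j$. Apply (11) with $Y$ a point, so that $\kappa=1$.

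(b) Player 1 chooses $s\in[0,1]$, and player 2 chooses $w=(w_1,w_2)\in[0,1]^2$. Set
$$\nu=\frac{12}{\lambda k}\le\frac19,\qquad\delta=\frac\nu5,\qquad\tau=2\sqrt\delta,\qquad\gamma(w)=\max\{0,w_2-w_1^2\}.$$
Define
$$\Psi_1(s,w)=-\delta\,\gamma(w)^2\log(1+s/\tau),\qquad\Psi_2(s,w)=\frac\nu2(w_1^2+3w_2^2).$$
Then
$$F(s,w)=\Big(-\frac{\delta\gamma(w)^2}{s+\tau},\ \nu w_1,\ 3\nu w_2\Big).$$

*Lipschitz continuity and monotonicity.* On the unit square, γ takes values in $[0,1]$ and is $\sqrt5$-Lipschitz. Hence the Lipschitz constant of $F$ is at most $1/4+\sqrt\nu+3\nu<1$.

For two points $z$ and $z'$, write $u=s+\tau$, $u'=s'+\tau$, $\gamma=\gamma(w)$ and $\gamma'=\gamma(w')$. The first coordinate contributes to $\langle F(z)-F(z'),z-z'\rangle$ the amount
$$\delta\Big(\gamma'^2\frac u{u'}+\gamma^2\frac{u'}u-\gamma^2-\gamma'^2\Big)\ge-\delta(\gamma-\gamma')^2\ge-\nu\|w-w'\|^2.$$
The other two coordinates contribute at least $\nu\|w-w'\|^2$. Thus $F$ is monotone.

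*The iterates.* Start at $z_0=(0,1,1)$ and put $a=\lambda\nu=12/k\le1/9$. We claim that all iterates lie in
$$E=\{(0,w)\in Z:\ w_2\le w_1^2\}.$$
On this set the first component of $F$ vanishes. The extrapolation step of Korpelevich's method, its full step, and the proximal step multiply $(w_1,w_2)$ coordinatewise by
$$(1-a,\ 1-3a),\qquad(1-a+a^2,\ 1-3a+9a^2),\qquad\Big(\frac1{1+a},\ \frac1{1+3a}\Big),$$
respectively. For $a\le1/9$, these factors lie in $(0,1)$. In each pair, the second factor is at most the square of the first. The claim follows by induction, and the projections never change a point. For the proximal step, the point described solves $z_i+\lambda F(z_i)=z_{i-1}$, so it is the value of the resolvent.

*The average.* For both methods, $z_k=z_0-\lambda\sum_{i\le k}F(\tilde z_i)$. Let $(0,w^{(k)})=z_k$ and $(0,\bar w)=\tilde z_k^a$. Then
$$\bar w_1=\frac{1-w_1^{(k)}}{12}\le\frac1{12},\qquad\bar w_2=\frac{1-w_2^{(k)}}{36}\ge\frac1{72}.$$
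The last inequality holds because $w_2^{(k)}$ is at most $(1-2a)^k$ for the first method and equals $(1+3a)^{-k}$ for the second. Both numbers are less than $1/2$.

Thus $\gamma(\bar w)\ge1/144$: the average has left the nonconvex set $E$ that contains the trajectory. By moving to $s=1$, player 1 gains
$$\delta\gamma(\bar w)^2\log(1+1/\tau)\ge\frac{12}{5\lambda k}\cdot\frac1{144^2}\cdot\frac12\log\frac{5\lambda k}{48}.$$
For $\lambda k\ge108$, the last logarithm is at least $\frac12\log(\lambda k)$. This proves (b). ∎

### 6.3 Concluding remarks

For Lipschitz or smooth problems, the enlargement and the ε-subdifferential differ by a logarithmic factor. The same factor governs both the cost of improving a weak solution and the ergodic accuracy of the HPE framework.

The lower bounds are worst-case statements, and the instances in Sections 5 and 6 depend on $k$. Proposition 5.3 is proved only for deterministic methods. Theorem 6.3(b) concerns the ergodic iterates of two specific methods; the anchored methods of [7, 6] avoid the logarithm. We have not determined the analogue of Theorem 5.1 for nonlinear coupling, where the cancellation used in Proposition 5.2 is unavailable.

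## A Proof of Lemma 3.0

Let $w=(u,v)$ and $\bar w=(\bar u,\bar v)=(I+\lambda T)^{-1}(w)$. The inclusion $(w-\bar w)/\lambda\in T(\bar w)$ says that $\bar w$ is a saddle-point on $Z$ of
$$H_w(a,b)=\Psi(a,b)+\frac{\|a-u\|^2}{2\lambda}-\frac{\|b-v\|^2}{2\lambda}.$$
Define $\Psi_\lambda(w)=H_w(\bar w)$, and put $p(w)=(u-\bar u)/\lambda$. This vector is a subgradient of $\Psi(\cdot,\bar v)$ at $\bar u$. Since $\Psi_\lambda(u',v)$ is a max-min value, every $u'$ satisfies
$$\begin{aligned}\Psi_\lambda(u',v)&\ge\inf_{a\in X}H_{(u',v)}(a,\bar v)\\&\ge\Psi(\bar w)+\min_a\Big\{\langle p(w),a-\bar u\rangle+\frac{\|a-u'\|^2}{2\lambda}\Big\}-\frac{\|\bar v-v\|^2}{2\lambda}\\&=\Psi_\lambda(u,v)+\langle p(w),u'-u\rangle.\end{aligned}$$
The resolvent is nonexpansive, so $p$ is continuous. This inequality, together with the one obtained by exchanging $u$ and $u'$, shows that $\nabla_x\Psi_\lambda=p$. The symmetric argument gives $-\nabla_y\Psi_\lambda(w)=(v-\bar v)/\lambda$. Both partial gradients are continuous, so $\Psi_\lambda$ is continuously differentiable.

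Finally, for $(u,v)\in Z$,
$$\inf_{a\in X}\Big\{\Psi(a,v)+\frac{\|a-u\|^2}{2\lambda}\Big\}\le\Psi_\lambda(u,v)\le\sup_{b\in Y}\Big\{\Psi(u,b)-\frac{\|b-v\|^2}{2\lambda}\Big\}.$$
The Moreau envelopes of a proper closed convex function converge to it pointwise. Both bounds therefore tend to $\Psi(u,v)$ as $\lambda\downarrow0$. ∎
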